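\documentclass[11pt]{article}

\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\Ralg}{\RR_{\m{alg}}}
\newcommand{\Rrec}{\RR_{\m{rec}}}
\newcommand{\Rhyp}{\RR_{\m{hyp}}}
\newcommand{\RO}{\RR_{\mathcal{O}}}
\newcommand{\PT}{\m{PT}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{Polynomial Interpretations over Arbitrary Real Carriers:\\
Algebraic Numbers Do Not Suffice}
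\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Polynomial interpretations over the real numbers are a standard means of
proving termination of term rewrite systems. If the carrier is the set of
non-negative reals, algebraic numbers are known to suffice. In the more
general definition of Lucas, the carrier may be any set of reals that is
bounded from below and unbounded from above. In this article we determine
which numbers are needed under this general definition. We construct a
one-rule system that is polynomially terminating over a subfield of the
reals if and only if the field contains $\pi$, and we do the same for every
computable real. A real number turns out to be indispensable for some
finite rewrite system if and only if it is hyperarithmetical, and even the
field of all hyperarithmetical numbers is less powerful than the reals. We
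characterize the subfields that have the full power of the reals. Finally,
we show that polynomial termination over the reals with arbitrary carriers
is $\Sigma^1_1$-complete, already for terminating one-rule systems.
\end{abstract}

\section{Introduction}
\label{sect:intro}

A polynomial interpretation proves termination of a term rewrite system
(TRS) by turning every function symbol into a monotone polynomial in such a
way that rewrite steps decrease the values of terms. Lankford~\cite{La79}
worked with natural numbers and Dershowitz~\cite{D79} with real numbers.
The form in which real numbers are used today is due to
Hofbauer~\cite{Ho01} and Lucas~\cite{L05}: one number counts as greater
than another if it exceeds it by at least a fixed $\delta > 0$. This order
is well-founded on every set of reals that is bounded from below.
Accordingly, Lucas~\cite{L06,L07} admits every such set as the carrier of
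an interpretation, provided it is unbounded from above.

Which numbers does this method need? Lucas~\cite{L06} proved that rational
coefficients are more powerful than integer coefficients, and that
algebraic coefficients are more powerful still. Neurauter and
Middeldorp~\cite{NM14} fixed the carrier to be the set of all non-negative
integers, rationals or reals, and compared the three resulting notions.
They found that with these carriers the reals do not subsume the integers.
So, of the two definitions, only that of Lucas makes real interpretations
an extension of Lankford's method.

At its upper end the hierarchy appeared to stop at the algebraic numbers.
The sufficiency of algebraic coefficients is the subject of
\cite[Section~6]{L07}, and \cite[Theorem~3.4]{NM14} shows that the
non-negative reals can be replaced by the non-negative algebraic numbers in
the carrier as well. The proof of the latter result rests on the transfer
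principle for real closed fields. This tool needs a carrier that is
definable in the ordered field of reals, that is, a finite union of
intervals. It gives no information about other carriers.

In this article we answer the question for arbitrary carriers.\footnote{%
Throughout the article, TRSs are finite and polynomial termination is meant
in the sense of Lucas (Definition~\ref{def:pi}). The results of
\cite{NM14} concern fixed carriers and are not affected.}
For a subfield $K$ of $\RR$, let $\PT(K)$ be the class of TRSs that are
polynomially terminating over $K$. We say that a TRS $\cR$ \emph{requires}
a real number $\theta$ if $\cR \in \PT(\RR)$ and every $K$ with
$\cR \in \PT(K)$ contains $\theta$. We prove the following.
\begin{enumerate}
\item
Transcendental numbers are needed. For every computable real $\theta$, for
instance $\pi$ or $e$, there is a one-rule TRS that belongs to $\PT(K)$ if
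and only if $\theta \in K$ (Corollary~\ref{cor:pi}). The carrier that we
use consists of a half-line and one convergent sequence.
\item
A real number is required by some TRS if and only if it is
hyperarithmetical (Theorem~\ref{thm:required}).
\item
We have $\PT(K) = \PT(\RR)$ if and only if, for all $k$, every non-empty
$\Sigma^1_1$ subset of $\RR^k$ has a point in $K^k$
(Theorem~\ref{thm:full}). This fails for the hyperarithmetical reals, and
it holds for the reals computable from Kleene's $\mathcal{O}$.
\item
Membership in $\PT(\RR)$ is $\Sigma^1_1$-complete
(Theorem~\ref{thm:complete}), whereas over the rational and over the
algebraic numbers the problem is $\Sigma^0_2$-complete
(Corollary~\ref{cor:sigma2}). Hardness holds for terminating one-rule TRSs.
\end{enumerate}
The resulting hierarchy is shown in Figure~\ref{fig:summary}.

\begin{figure}[tb]
\begin{center}
\begin{tikzpicture}
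\draw (0,0) rectangle (13.8,3.0);
\draw[rounded corners] (0.2,0.2) rectangle (11.2,2.8);
\draw[rounded corners] (0.4,0.4) rectangle (9.0,2.6);
\draw[rounded corners] (0.6,0.6) rectangle (7.0,2.4);
\draw[rounded corners] (0.8,0.8) rectangle (5.0,2.2);
\draw[rounded corners] (1.0,1.0) rectangle (3.0,2.0);
\node at (2.0,1.5) {$\QQ$};
\node at (4.0,1.5) {$\Ralg$};
\node at (6.0,1.5) {$\Rrec$};
\node at (8.0,1.5) {$\Rhyp$};
\node at (10.1,1.5) {$\RO$, $\RR$};
\node at (12.5,1.5) {terminating};
\end{tikzpicture}
\end{center}
\caption{The classes $\PT(K)$ for the rational, algebraic, computable,
hyperarithmetical, $\mathcal{O}$-computable and real numbers.}
\label{fig:summary}
\end{figure}

Undecidability was known for the fixed carriers. It was shown for $\NN$ by
Mitterwallner and Middeldorp~\cite{MM22}, and for the non-negative
rationals and reals, even for one-rule TRSs, by Mitterwallner, Middeldorp
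and Thiemann~\cite{MMT24}. Over the non-negative reals the problem is
nevertheless recursively enumerable, by Tarski's decision procedure, and
termination itself is $\Pi^0_2$-complete~\cite{EGZ09}. With arbitrary
carriers, the sufficient criterion is thus far harder than the property it
is meant to establish.

Our constructions use three earlier ideas. Prescribing the shape of an
interpretation by comparing degrees and leading coefficients is the
technique of \cite{L06,NM14}. Collecting several requirements in the
arguments of one rule is done in \cite{MMT24}. Recovering the integers as
limits of differences is Miller's asymptotic extraction~\cite{Mi06}, see
also \cite{Hi10}. Miller's lemma yields a first-order definition of $\ZZ$,
whereas a rewrite rule offers only universally quantified inequalities. We
therefore prove a quantitative version for a sequence that a monotone
polynomial can generate inside a carrier. The step from there to
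$\Sigma^1_1$ rests on the observation that monotonicity can forbid a point
of the carrier without forbidding the points near it.

Section~\ref{sect:prelim} fixes definitions and recalls the classical
results we use. Section~\ref{sect:upper} contains the upper bounds. In
Section~\ref{sect:rule} we translate systems of polynomial inequalities
into single rewrite rules. The reals are compared with the algebraic and
computable numbers in Section~\ref{sect:alg}, and with the
hyperarithmetical numbers in Section~\ref{sect:hyp}. Some open questions
are listed in Section~\ref{sect:conclusion}.

\section{Preliminaries}
\label{sect:prelim}

The letters $K$ and $L$ denote subfields of $\RR$, and $|\cdot|$ is the
Euclidean norm. For term rewriting we refer to \cite{BN98}. All signatures
and TRSs are finite.

\subsection*{Polynomials}

We write $\deg_x P$ for the degree of a polynomial $P$ in the indeterminate
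$x$. We often use that a non-zero polynomial does not vanish identically on
a product of infinite sets.

\begin{lem}
\label{lem:bounded}
Let $A \subseteq \RR$ be unbounded from above. A polynomial that is bounded
on $A^n$ is constant.
\end{lem}
\begin{proof}
Suppose $\deg_x P \geq 1$. Give the other indeterminates values in $A$ at
which the leading coefficient with respect to $x$ does not vanish, and let
$x$ tend to infinity in $A$.
\end{proof}

\subsection*{Polynomial Interpretations}

The following is the definition of Lucas~\cite{L06,L07}, in the form given
in \cite[Remark~2.11]{NM14}, stated for an arbitrary subfield.

\begin{defi}
\label{def:pi}
A \emph{polynomial interpretation over $K$} for a signature $\cF$ consists
of a \emph{carrier} $A \subseteq K$ that is bounded from below and
unbounded from above, a positive number $\delta \in K$, and a polynomial
$f_A \in K[x_1,\dots,x_n]$ for each $n$-ary $f \in \cF$, subject to
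\begin{enumerate}
\item
\emph{well-definedness}: $f_A(A^n) \subseteq A$,
\item
\emph{monotonicity}: $a - b \geq \delta$ implies
$f_A(\dots,a,\dots) - f_A(\dots,b,\dots) \geq \delta$, for every argument
position and all arguments in $A$.
\end{enumerate}
The polynomial obtained by interpreting the symbols of a term $t$ is
denoted by $[t]$. The interpretation is \emph{compatible} with a TRS $\cR$
if $[\ell] - [r] \geq \delta$ for all $\ell \to r \in \cR$ and all values
of the variables in $A$. If such an interpretation exists, then $\cR$ is
\emph{polynomially terminating over $K$}, and we write $\cR \in \PT(K)$.
\end{defi}

Polynomial termination implies termination, and $K \subseteq L$ implies
$\PT(K) \subseteq \PT(L)$. For $\lambda, \mu \in K$ with $\lambda > 0$ we
may transport an interpretation along $x \mapsto \lambda x + \mu$,
replacing $\delta$ by $\lambda\delta$. Such a \emph{change of coordinates}
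yields an interpretation over $K$ that is compatible with the same TRSs.

The usual criteria for monotonicity presuppose a particular carrier. The
next two lemmata hold in every polynomial interpretation.

\begin{lem}
\label{lem:section}
Let $x$ be a variable of a term $t$, and let $\varphi(x)$ be obtained from
$[t]$ by giving the other variables values in $A$. Then $\varphi$ is
well-defined, monotone and non-constant, and its leading coefficient is
positive. If $\varphi$ is linear, its slope is at least~$1$. Unless
$\varphi$ is the identity, there is an $\varepsilon > 0$ such that
$\varphi(x) \geq x + \varepsilon$ for all sufficiently large $x$.
\end{lem}
\begin{proof}
Well-definedness and monotonicity follow by induction on $t$. As $A$ is
unbounded, it contains $a$ and $b$ with $a - b \geq \delta$, so $\varphi$
is not constant. Its leading coefficient is positive because $\varphi(A)$
is bounded from below. Let $\varphi(x) = \lambda x + \mu$. Iterating
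$\varphi$ gives $\lambda^j(a-b) \geq \delta$ for all $j$, hence
$\lambda \geq 1$. If $\lambda = 1$, then $a + j\mu \in A$ for all $j$,
hence $\mu \geq 0$. This proves the last claim for linear $\varphi$, and
for higher degrees it is clear.
\end{proof}

\begin{lem}
\label{lem:affine}
If $f$ has arity $n \geq 1$ and $f_A(x,\dots,x)$ has degree at most $1$,
then $f_A = \lambda_0 + \lambda_1 x_1 + \dots + \lambda_n x_n$ with
$\lambda_1, \dots, \lambda_n \geq 1$.
\end{lem}
\begin{proof}
Let $f_A(x,\dots,x) = \lambda x + \mu$. Fix a position $i$ and values
$a_j \in A$ for $j \neq i$. If $x \in A$ exceeds all $a_j$ by at least
$\delta$, monotonicity gives
$f_A(a_1,\dots,x,\dots,a_n) \leq \lambda x + \mu$. By
Lemma~\ref{lem:section}, the left-hand side is therefore a linear
polynomial in $x$ with slope in $[1,\lambda]$. Now write
$f_A = \sum_d P_d\, x_i^d$, where the $P_d$ do not contain $x_i$. On
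$A^{n-1}$ the polynomials $P_d$ with $d \geq 2$ vanish, and $P_1$ takes
values in $[1,\lambda]$. So the former are zero and the latter is constant
by Lemma~\ref{lem:bounded}. Hence every partial derivative of $f_A$ is a
constant that is at least $1$.
\end{proof}

\subsection*{Effectively Presented Sets}

A \emph{rational ball} is an open ball with rational centre and radius. A
subset of $\RR^k$ is \emph{effectively closed} if its complement is the
union of a recursively enumerable (r.e.)\ family of rational balls. A set
$X \subseteq \RR^k$ is $\Sigma^1_1$ if there is an r.e.\ set $W$ of pairs
$(B,\sigma)$, consisting of a rational ball and a finite sequence of
natural numbers, such that
\begin{equation}
\label{eq:sigma11}
\theta \in X \iff \exists\,\beta \in \NN^\NN~\forall\,(B,\sigma) \in W~
(\,\theta \notin B \text{ or $\sigma$ is not a prefix of $\beta$}\,).
\end{equation}
As inputs of algorithms, such sets are given by indices of the r.e.\ sets.
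The $\Sigma^1_1$ sets include the arithmetical sets, in particular the
$\Pi^0_2$ (effective $G_\delta$) sets. They are effectively closed under
finite unions and intersections, quantification over $\NN$, and existential
quantification over $\RR$ \cite[Chapter~3]{Mo09}.

A real $\theta$ is \emph{hyperarithmetical} if both its cut
$\{ r \in \QQ \mid r < \theta \}$ and the complement of the cut in $\QQ$
are $\Sigma^1_1$. By the closure properties, this holds if and only if
$\{\theta\}$ is $\Sigma^1_1$. The algebraic, the computable and the
hyperarithmetical reals, and the reals computable from Kleene's
$\Pi^1_1$-complete set $\mathcal{O}$, form countable fields
$\Ralg \subseteq \Rrec \subseteq \Rhyp \subseteq \RO$. The following facts
go back to Kleene, see \cite{Mo09,Ro67,Sa90}. They are usually stated for
sequences of natural numbers and carry over to reals by the standard
codings.

\begin{thm}
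\label{thm:kleene}
\leavevmode
\begin{enumerate}
\item
Some non-empty effectively closed subset of $[0,1]$ is disjoint from
$\Rrec$.
\item
Some non-empty $\Sigma^1_1$ subset of $\RR$ is disjoint from $\Rhyp$.
\item
Every non-empty $\Sigma^1_1$ subset of $\RR^k$ has a point in $\RO^k$.
\qed
\end{enumerate}
\end{thm}

We also need the theorem of Davis, Putnam, Robinson and
Matiyasevich~\cite{Ma93}.

\begin{thm}
\label{thm:dprm}
From an r.e.\ set $W \subseteq \ZZ^n$ one can compute a polynomial $D$ with
integer coefficients such that, for all $a \in \ZZ^n$, we have $a \in W$ if
and only if $D(a,y) = 0$ for some tuple $y$ of integers.
\qed
\end{thm}

\section{Finite Descriptions of Interpretations}
\label{sect:upper}

Definition~\ref{def:pi} quantifies over sets of reals. In this section we
show that finitely many reals always suffice to describe an interpretation,
carrier included. All our upper bounds follow from this. We first recall
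how far the transfer argument reaches.

\begin{rem}
\label{rem:tarski}
Suppose that $\cR$ is compatible with an interpretation over $\RR$ whose
carrier is a finite union of intervals, where points count as intervals.
Regard the end points, the coefficients and $\delta$ as unknowns. The
existence of a compatible interpretation of the given shape is then a
first-order sentence about ordered fields. It holds in $\RR$ and hence in
$\Ralg$ \cite[Theorem~2.80]{BPR06}. So $\cR \in \PT(\Ralg)$. This is the
argument of \cite[Theorem~3.4]{NM14}.
\end{rem}

\begin{lem}
\label{lem:solutions}
For every TRS $\cR$ there are sets $S_d \subseteq \RR^{k_d}$, $d \in \NN$,
such that for all $K$
\[
\cR \in \PT(K) \iff S_d \cap K^{k_d} \neq \varnothing \text{ for some $d$.}
\]
Each $S_d$ is defined by a countable conjunction of quantifier-free
formulas in the language of ordered rings. The number $k_d$ and the
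sequence of these formulas are computable from $\cR$ and $d$.
\end{lem}
\begin{proof}
Let $\cF'$ extend the signature $\cF$ of $\cR$ by a fresh constant $\m{o}$
and a fresh unary symbol $\m{s}$. We claim that if $\cR \in \PT(K)$, then
there is a compatible interpretation over $K$ for $\cF'$ and a rational
$\varepsilon > 0$ such that
\begin{equation}
\label{eq:unbounded}
[\m{s}^j(\m{o})] \geq [\m{o}] + j\varepsilon \quad\text{for all $j \in \NN$.}
\end{equation}
Take a compatible interpretation for $\cF$. Suppose first that some symbol
$f$ of positive arity has $f_A(x,\dots,x) \neq x$. We let
$\m{s}_A(x) = f_A(x,\dots,x)$ and choose $\m{o}_A \in A$ sufficiently
large. Then \eqref{eq:unbounded} follows from Lemma~\ref{lem:section}.
Otherwise, by Lemma~\ref{lem:affine}, all symbols of positive arity are
unary and interpreted by the identity. If a rule $\ell \to r$ contained a
variable $x$, then $[\ell]$ would be $x$, and $[r]$ would be $x$ or an
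element of $A$. Both cases contradict compatibility. So all rules are
ground. We may then enlarge the carrier to $K \cap [m,\infty)$, where $m$
is an integer lower bound of $A$, and put $\m{s}_A(x) = x + 1$ and
$\m{o}_A = m$. This proves the claim.

Let $p$ be a tuple of unknowns that lists $\delta$, $\varepsilon$, $m$ and
the coefficients of a polynomial of degree at most $d$ for each symbol of
$\cF'$. The value of a ground term over $\cF'$ is an integer polynomial in
$p$. Let $A_p$ be the set of these values. We define $S_d$ by the following
conditions: $\delta$ and $\varepsilon$ are positive, \eqref{eq:unbounded}
holds, all elements of $A_p$ are at least $m$, and monotonicity and
compatibility hold for all arguments in $A_p$. Enumerating ground terms
turns this into a computable sequence of quantifier-free formulas.

A point $p \in S_d \cap K^{k_d}$ describes a compatible interpretation over
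$K$ with carrier $A_p$. Conversely, the interpretation provided by the
claim yields such a point if $d$ is large enough, because its carrier
contains $A_p$.
\end{proof}

A quantifier-free formula defines a Boolean combination of effectively
closed sets, which is a $\Pi^0_2$ set. Hence $S_d$ is $\Pi^0_2$, uniformly
in $\cR$ and $d$. Moreover, the truth of a quantifier-free formula at a
given algebraic point is decidable. This gives the following bounds.

\begin{cor}
\label{cor:upper}
Membership in $\PT(\RR)$ is $\Sigma^1_1$. Membership in $\PT(\QQ)$ and in
$\PT(\Ralg)$ is $\Sigma^0_2$.
\qed
\end{cor}

\begin{lem}
\label{lem:required}
If a TRS requires $\theta$, then $\theta$ is hyperarithmetical.
\end{lem}
\begin{proof}
Let $\cR$ require $\theta$, and choose $d$ such that $S = S_d$ is
non-empty. For $p \in S$ we have $\cR \in \PT(\QQ(p))$ and thus
$\theta \in \QQ(p)$. So $\theta = P(p)/Q(p)$ for some integer polynomials
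$P$ and $Q$. After multiplying both by a suitable integer we have
$Q(p) \geq 1$. Hence $S$ is the union of the countably many relatively
closed sets
\[
S_{P,Q} = \{ p \in S \mid Q(p) \geq 1 \text{ and } P(p) = \theta\,Q(p) \}.
\]
Being a $G_\delta$ subset of $\RR^{k_d}$, the space $S$ is completely
metrizable. By the Baire category theorem there are $P$, $Q$ and a rational
ball $B$ with $\varnothing \neq S \cap B \subseteq S_{P,Q}$. Therefore
\[
\{\theta\} = \{ x \in \RR \mid P(p) = x\,Q(p)
\text{ for some $p \in S \cap B$} \},
\]
and this set is $\Sigma^1_1$.
\end{proof}

\section{Enforcing Addition and Multiplication by a Single Rule}
\label{sect:rule}

This section provides the link between rewriting and arithmetic. We show
that one rewrite rule can impose any finite system of polynomial
inequalities on the carrier, together with the bound $\delta \leq 1$.

\begin{defi}
\label{def:spec}
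A \emph{specification} $\cS$ consists of a signature $\cG$ and finitely
many \emph{constraints} $H(t_1,\dots,t_k) \geq 0$, where
$H \in \ZZ[y_1,\dots,y_k]$ and $t_1, \dots, t_k$ are terms over $\cG$,
possibly with variables. A \emph{model} of $\cS$ over $K$ is a polynomial
interpretation over $K$ for $\cG$ such that
\begin{enumerate}
\item
$\{2,5\} \subseteq A \subseteq [1,\infty)$, and $A$ is closed under
addition and multiplication,
\item
$\delta \leq 1$,
\item
$H([t_1],\dots,[t_k]) \geq 0$ for every constraint and all values of the
variables in $A$.
\end{enumerate}
\end{defi}

Let $\cS$ be a specification and let $n$ be the number of its constraints
plus $13$. We extend $\cG$ by fresh constants $\m{2}$ and $\m{5}$, binary
infix symbols $\oplus$ and $\otimes$, and an $n$-ary symbol $\m{f}$. The
term $x \oplus (x \oplus \cdots)$ with $j$ occurrences of $x$ is
abbreviated to $j \cdot x$. We form $n$ pairs of terms as follows.

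\begin{table}[tb]
\begin{center}
\fbox{\begin{minipage}{100mm}
\vspace{-1.5ex}
\begin{align}
\m{2} \otimes x &\approx x \oplus x \label{e:two} \\
\m{5} \otimes x &\approx 5 \cdot x \label{e:five} \\
(x \otimes y) \otimes z &\approx x \otimes (y \otimes z) \label{e:assoc} \\
(x \oplus y) \otimes z &\approx (z \otimes x) \oplus (z \otimes y)
\label{e:dist} \\
\m{2} \oplus (x \oplus \m{2}) &\approx x \label{e:slope} \\
\m{f}(x,\dots,x) &\approx n \cdot x \label{e:f}
\end{align}
\end{minipage}}
\end{center}
\caption{Equations that are enforced up to additive constants.}
\label{tab:eqs}
\end{table}

\begin{itemize}
\item
Each of the six equations $s \approx t$ in Table~\ref{tab:eqs} contributes
the two pairs $(s,t)$ and $(t,s)$.
\item
The \emph{step pair} is
$(\m{5} \oplus x,~\m{2} \oplus (\m{2} \oplus x))$.
\item
For each constraint $H(t_1,\dots,t_k) \geq 0$ we take a fresh variable $z$
and write
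\[
2(z-2)^2 H(y_1,\dots,y_k) = P - Q,
\]
where $P$ and $Q$ have even non-negative coefficients. By adding
$2(z + y_1 + \dots + y_k)$ to both, we ensure that they contain all
indeterminates. We express $P$ and $Q$ by terms built from $\m{2}$,
$\oplus$, $\otimes$ and the indeterminates, and we substitute $t_j$ for
$y_j$. The two resulting terms form a \emph{constraint pair}.
\end{itemize}
The two terms of a pair have the same non-empty set of variables. We rename
variables so that different pairs share none. We list the pairs as
$(\ell_1,r_1), \dots, (\ell_n,r_n)$, starting with equation~\eqref{e:two}
read from left to right and then from right to left. The TRS $\cR_\cS$
consists of the single rule $\ell \to r$ given by
\[
\m{f}(\ell_1,\dots,\ell_n) \to \m{f}(r_1,\dots,r_n).
\]

\begin{lem}
\label{lem:sn}
The TRS $\cR_\cS$ is terminating.
\end{lem}
\begin{proof}
Rewriting never changes the root symbol of a term. In a redex, the first
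argument has root $\otimes$ and the second has root $\oplus$. The subterms
of $r$ with root $\m{f}$ are $r$ itself, whose first argument has root
$\oplus$, and $\m{f}(x,\dots,x)$, whose first two arguments are equal. So
no instance of either subterm rewrites to an instance of $\ell$. Hence
there is no chain of two dependency pairs, and termination
follows~\cite{AG00}.
\end{proof}

\begin{lem}
\label{lem:sound}
If $\cS$ has a model over $K$, then $\cR_\cS \in \PT(K)$.
\end{lem}
\begin{proof}
We extend the model by interpreting $\m{2}$ and $\m{5}$ as $2$ and $5$, the
symbol $\otimes$ as the product of its arguments, and $\oplus$ and $\m{f}$
as the sum of their arguments. These functions are well-defined and
monotone by condition~(1) of Definition~\ref{def:spec}. We have
$[\ell] - [r] = \sum_i ([\ell_i] - [r_i])$. The two pairs of
\eqref{e:slope} contribute $4$ and $-4$ to this sum, and the pairs of the
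other equations contribute $0$. The step pair contributes $1$, and the
contributions of the constraint pairs are non-negative. Thus
$[\ell] - [r] \geq 1 \geq \delta$.
\end{proof}

\begin{lem}
\label{lem:rigid}
If $\cR_\cS \in \PT(K)$, then $\cS$ has a model over $K$.
\end{lem}
\begin{proof}
Consider a compatible interpretation over $K$. We first show that
\begin{equation}
\label{eq:deg}
\deg_x [\ell_i] \geq \deg_x [r_i]
\end{equation}
for every $i$ and every variable $x$ of the $i$-th pair. Let $d \geq 1$ be
the degree of $\m{f}_A$ in its $i$-th argument. By
Lemma~\ref{lem:section}, each $[r_j]$ takes infinitely many values on $A$,
and different pairs have no variables in common. So we can give the
variables of the pairs $j \neq i$ values in $A$ such that the coefficient
of $x_i^d$ in $\m{f}_A$ does not vanish at $([r_j])_{j \neq i}$. We give
the variables of $r_i$ other than $x$ values in $A$ that preserve the
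degree of $[r_i]$ in $x$. Now $[r]$ is a polynomial in $x$ of degree
$d \cdot \deg_x [r_i]$ with a positive leading coefficient, and $[\ell]$
has degree at most $d \cdot \deg_x [\ell_i]$. Since $A$ is unbounded from
above, compatibility implies \eqref{eq:deg}. Consequently, the two sides of
each equation in Table~\ref{tab:eqs} have the same degree in each variable.

Let $d_1 \geq 1$ be the degree of $\otimes_A$ in its first argument. The
left-hand side of \eqref{e:assoc} has degree $d_1^2$ in $x$, and the
right-hand side has degree at most $d_1$. So $d_1 = 1$. The degrees in $z$
show the same for the second argument. Hence
\[
x \otimes_A y = \alpha xy + \beta x + \gamma y + \eta
\]
for some $\alpha, \beta, \gamma, \eta \in K$. By \eqref{e:two}, the degree
of $x \oplus_A x$ is at most $1$. So $\oplus_A$ is linear with slopes at
least $1$ by Lemma~\ref{lem:affine}. In the same way, \eqref{e:f} now shows
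that $\m{f}_A$ is linear with slopes $\lambda_1, \dots, \lambda_n \geq 1$.
Compatibility thus reads
\begin{equation}
\label{eq:sum}
\sum_{i=1}^n \lambda_i\,([\ell_i] - [r_i]) \geq \delta.
\end{equation}
Fixing the variables of all pairs but one, we see that each
$[\ell_i] - [r_i]$ is bounded from below on $A$. The equations occur in
both directions. By Lemma~\ref{lem:bounded}, the two sides of each equation
therefore differ by a constant. Everything shown so far holds for every
compatible interpretation, so it remains true after a change of
coordinates.

By \eqref{e:slope}, the product of the two slopes of $\oplus_A$ is $1$.
Hence $x \oplus_A y = x + y + \mu$ with $\mu \in K$. Then \eqref{e:f} gives
$\lambda_1 + \dots + \lambda_n = n$, so all $\lambda_i$ are $1$. After the
change of coordinates $x \mapsto x + \mu$ we have $x \oplus_A y = x + y$.
Let $\alpha$, $\beta$, $\gamma$, $\eta$ refer to the new coordinates. The
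difference of the two sides of \eqref{e:dist} is
\[
(\beta - \gamma)(x + y) + (\gamma - 2\beta)z - \eta.
\]
As it is constant, $\beta = \gamma = 0$. Lemma~\ref{lem:section}, applied
to $x \otimes x$, yields $\alpha > 0$. The difference of the two sides of
\eqref{e:assoc} is now $\alpha\eta(z - x)$, so $\eta = 0$. The change of
coordinates $x \mapsto \alpha x$ preserves addition and turns $\otimes_A$
into multiplication. From \eqref{e:two} and \eqref{e:five} we then get
$\m{2}_A = 2$ and $\m{5}_A = 5$.

It remains to check the three conditions of Definition~\ref{def:spec}. By
well-definedness, $A$ contains $2$ and $5$ and is closed under addition and
multiplication. Every $a \in A$ is the slope of $x \mapsto a \otimes_A x$,
so $a \geq 1$ by Lemma~\ref{lem:section}. Next, assign $2$ to all variables
in \eqref{eq:sum}. The contributions of the two pairs of an equation
cancel, those of the constraint pairs vanish, and the step pair contributes
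$1$. Hence $\delta \leq 1$. Finally, for each constraint the polynomial
$2(z-2)^2 H([t_1],\dots,[t_k])$ is bounded from below on $A$. Letting $z$
tend to infinity shows that $H([t_1],\dots,[t_k]) \geq 0$ on $A$.
\end{proof}

The three lemmata add up to the main result of this section.

\begin{thm}
\label{thm:rule}
From a specification $\cS$ one can compute a terminating one-rule TRS
$\cR_\cS$ such that, for all $K$, we have $\cR_\cS \in \PT(K)$ if and only
if $\cS$ has a model over $K$.
\qed
\end{thm}

\section{Polynomial Termination over the Reals vs.\ the Algebraic Numbers}
\label{sect:alg}

In this section we construct TRSs whose coefficients have to lie in a
prescribed effectively closed set.

\subsection{Motivation}

A number such as $\pi$ is determined by an r.e.\ list of rational intervals
that it avoids. If the variables of a constraint ranged over the integers,
then Theorem~\ref{thm:dprm} would allow us to express the whole list by one
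inequality. But they range over the carrier. A carrier that is closed under
addition and multiplication and contains transcendental numbers has many
unwanted large elements, and a polynomial inequality in one variable cannot
tell large integers from other large numbers.

We therefore place a copy of the natural numbers in a bounded interval,
apart from the rest of the carrier. Consider
\[
q(x) = 4(x-2)^2 + \tfrac{33}{16} = x + 4\bigl(x - \tfrac{17}{8}\bigr)^2
\qquad\text{and}\qquad
C = \{ q^j(2) \mid j \in \NN \}.
\]
The function $\xi(x) = \frac{17}{2} - 4x$ satisfies
$\xi(q(x)) = \xi(x) - \xi(x)^2$ and $\xi(2) = \frac12$. For the numbers
$u_j = 1/\xi(q^j(2))$ this means
\begin{equation}
\label{eq:rec}
u_0 = 2, \qquad u_{j+1} = u_j + 1 + \frac{1}{u_j - 1}.
\end{equation}
In particular $u_j \geq j + 2$. So $C$ is an increasing sequence of
rationals in $[2,\frac{17}{8})$ with limit $\frac{17}{8}$, and
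\begin{equation}
\label{eq:limit}
\lim_{j \to \infty} (u_{j+m} - u_j) = m \quad\text{for all $m \in \ZZ$.}
\end{equation}
This is the situation of Miller's asymptotic extraction~\cite{Mi06}. The
differences $u_i - u_j$ will serve as integers, and a correction term will
absorb their errors. The same term will take care of the other elements of
our carriers. These are at least $\frac{11}{4}$, and $1/\xi$ maps them into
$[-1,0]$.

\subsection{Main Theorem}

Let $U = \{ u_j \mid j \in \NN \} \cup [-1,0]$, and let $\|w\|$ denote the
distance from $w \in \RR$ to the nearest integer.

\begin{lem}
\label{lem:error}
For all $u, v \in U$ we have $|u| \cdot \|v - u\| \leq 4(1 + |v - u|)$.
\end{lem}
\begin{proof}
Let $w = v - u$. If $|u| \leq 8(1 + |w|)$, the claim follows from
$\|w\| \leq \frac12$. Otherwise $u > 8$ and
$v \geq u - |w| > \frac78 u + 1$. So $u = u_i$ and $v = u_j$ for some $i$
and $j$, and $\min(u,v) - 1 \geq u/2$. By \eqref{eq:rec}, we have
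$|j - i| \leq |w|$, and the distance between $w$ and $j - i$ is a sum of
$|j - i|$ numbers $1/(u_l - 1)$, each of which is at most $2/u$. Hence
$u \cdot \|w\| \leq 2|w|$.
\end{proof}

The next lemma replaces quantification over the integers by quantification
over the carrier.

\begin{lem}
\label{lem:integers}
From an integer polynomial $G(\theta_1,\dots,\theta_k,w_1,\dots,w_n)$ one
can compute an integer polynomial
$G^*(\theta_1,\dots,\theta_k,x_0,\dots,x_n)$ such that for every
$\theta \in \RR^k$ the following are equivalent:
\begin{enumerate}
\item
$G(\theta,w) \geq 0$ for all $w \in \ZZ^n$,
\item
$G^*(\theta,x_0,\dots,x_n) \geq 0$ for all
$x_0, \dots, x_n \in C \cup [\frac{11}{4},\infty)$,
\item
$G^*(\theta,x_0,\dots,x_n) \geq 0$ for all $x_0, \dots, x_n \in C$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $N = 1 + |\theta|^2 + |w|^2$, so that $|\theta_i| \leq N$ and
$1 + |w_i| \leq 2N$ for all $i$. By bounding the partial derivatives of $G$
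we can compute a positive integer $M$ such that
\begin{equation}
\label{eq:lipschitz}
|G(\theta,w) - G(\theta,w')| \leq M N^M \max_i |w_i - w_i'|
\end{equation}
for all real $\theta$, $w$, $w'$ with $\max_i |w_i - w'_i| \leq 1$. We
define the polynomial
\[
E(\theta,u,v_1,\dots,v_n) = u^2\,G(\theta,w) + 8M(u + 2)N^{M+1},
\qquad\text{where $w_i = v_i - u$.}
\]
To obtain $G^*$, we substitute $1/\xi(x_0) = 2/(17 - 8x_0)$ for $u$ and
$1/\xi(x_i)$ for $v_i$, and we multiply by a sufficiently high even power
of $\prod_{i=0}^n (17 - 8x_i)$. This factor is positive for arguments in
$C \cup [\frac{11}{4},\infty)$, and $1/\xi$ maps this set into $U$.

Assume (1), and let $u, v_1, \dots, v_n \in U$. We apply
\eqref{eq:lipschitz} to a point $w' \in \ZZ^n$ obtained by rounding $w$.
With Lemma~\ref{lem:error} this gives
\[
u^2\,G(\theta,w) \geq -u^2 M N^M \max_i \|w_i\| \geq -8M\,|u|\,N^{M+1}.
\]
Since $u \geq -1$, we have $|u| \leq u + 2$. So $E \geq 0$, which proves
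(2). Clearly (2) implies (3).

Assume (3), and let $m \in \ZZ^n$. For all large $j$ we have
$E(\theta,u_j,u_{j+m_1},\dots,u_{j+m_n}) \geq 0$. We divide by $u_j^2$ and
let $j$ tend to infinity. By \eqref{eq:limit}, $w$ tends to $m$. So $N$
stays bounded and the second summand tends to $0$. Hence
$G(\theta,m) \geq 0$.
\end{proof}

\begin{lem}
\label{lem:closed}
From an effectively closed set $Z \subseteq \RR^k$ one can compute an
integer polynomial $H_Z(\theta,x_0,\dots,x_n)$ with the following
properties. If $\theta \in Z$, then $H_Z(\theta,x_0,\dots,x_n) \geq 0$ for
all $x_i \in C \cup [\frac{11}{4},\infty)$. If $\theta \notin Z$, then
$H_Z(\theta,x_0,\dots,x_n) < 0$ for some $x_0, \dots, x_n \in C$.
\end{lem}
\begin{proof}
The complement of $Z$ is the union of the balls
$\{ \theta \mid |b\theta - a|^2 < \rho^2 \}$, where $(a,b,\rho)$ ranges
over an r.e.\ set $W \subseteq \ZZ^k \times \ZZ \times \ZZ$. Let
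$D(a,b,\rho,y)$ be the polynomial that Theorem~\ref{thm:dprm} provides for
$W$, and put
\[
G(\theta,a,b,\rho,y) = |b\theta - a|^2 + \rho^2\,(D(a,b,\rho,y)^2 - 1).
\]
Consider integer values of $a$, $b$, $\rho$ and $y$. If $D \neq 0$, then
$G \geq 0$. If $D = 0$, then $G \geq 0$ says that $\theta$ lies outside the
ball given by $(a,b,\rho)$. So $\theta \in Z$ if and only if
$G(\theta,\cdot) \geq 0$ at all integer points. By
Lemma~\ref{lem:integers} we can take $H_Z = G^*$.
\end{proof}

\begin{thm}
\label{thm:closed}
From an effectively closed set $X \subseteq \RR^k$ one can compute a
terminating one-rule TRS $\cR$ such that, for all $K$,
\[
\cR \in \PT(K) \iff X \cap K^k \neq \varnothing.
\]
\end{thm}
\begin{proof}
The set $Z = \{ (a,b) \in \RR^k \times \RR^k \mid a - b \in X \}$ is
effectively closed. Let $\cS$ be the specification with a unary symbol
$\m{q}$, constants $\m{a}_1, \dots, \m{a}_k, \m{b}_1, \dots, \m{b}_k$, and
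the constraints
\[
\m{q}(x) = q(x), \qquad
H_Z(\m{a}_1,\dots,\m{a}_k,\m{b}_1,\dots,\m{b}_k,x_0,\dots,x_n) \geq 0.
\]
The equation stands for two inequalities with denominators cleared. By
Theorem~\ref{thm:rule} it suffices to show that $\cS$ has a model over $K$
if and only if $X \cap K^k \neq \varnothing$.

The carrier of a model over $K$ contains $2$ and is closed under $q$, so it
contains $C$. By Lemma~\ref{lem:closed}, the values $a, b \in K^k$ of the
constants satisfy $a - b \in X$.

Conversely, let $\theta \in X \cap K^k$. We take
\begin{equation}
\label{eq:carrier}
A = K \cap (C \cup [4,\infty)), \qquad \delta = 1, \qquad \m{q}_A = q.
\end{equation}
We interpret $\m{b}_i$ by an integer $b_i \geq 4 + |\theta_i|$ and
$\m{a}_i$ by $b_i + \theta_i$. The set $A$ contains $2$ and $5$. All its
elements are at least $2$, so their sums and products are at least $4$ and
lie in $A$. The polynomial $q$ maps each of $C$ and $[4,\infty)$ into
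itself. It is monotone, since
\begin{equation}
\label{eq:qmon}
q(x) - q(y) = 4(x - y)(x + y - 4) \geq 4
\quad\text{if $y \geq 2$ and $x - y \geq 1$.}
\end{equation}
The second constraint holds by Lemma~\ref{lem:closed}.
\end{proof}

\begin{cor}
\label{cor:pi}
For every computable real $\theta$ there is a one-rule TRS that is
polynomially terminating over $K$ if and only if $\theta \in K$. Hence, if
$K \subseteq \Rrec$, then $\PT(K) \subseteq \PT(L)$ if and only if
$K \subseteq L$. In particular, $\PT(\Ralg) \subsetneq \PT(\Rrec)$.
\end{cor}
\begin{proof}
The set $\{\theta\}$ is effectively closed. The number $\pi$ is computable
and transcendental.
\end{proof}

\begin{cor}
\label{cor:rec}
There is a one-rule TRS that is polynomially terminating over $\Rhyp$ but
not over $\Rrec$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:closed} to the set $X$ of
Theorem~\ref{thm:kleene}(1). A rational $r \geq 0$ is smaller than $\min X$
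if and only if finitely many of the enumerated balls cover $[0,r]$. So the
cut of $\min X$ is r.e., and $\min X \in \Rhyp$.
\end{proof}

\begin{cor}
\label{cor:sigma2}
Membership in $\PT(\QQ)$ and membership in $\PT(\Ralg)$ are
$\Sigma^0_2$-complete, even for terminating one-rule TRSs.
\end{cor}
\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. For a decidable predicate
$P$, the set $X_e = \{ i \in \NN \mid \forall j~P(e,i,j) \}$ is an
effectively closed subset of $\RR$, uniformly in $e$. For any $K$, the TRS
computed from $X_e$ belongs to $\PT(K)$ if and only if
$\exists i\,\forall j~P(e,i,j)$.
\end{proof}

\begin{rem}
\label{rem:tame}
The interpretations constructed for Theorem~\ref{thm:closed} are simple.
All polynomials have degree at most two and are weakly monotone on the
carrier, and only constants may be irrational. Over $\RR$, the carrier
\eqref{eq:carrier} is a half-line together with one convergent sequence,
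and it does not depend on $X$. By Remark~\ref{rem:tarski}, a half-line
together with finitely many points would not do.
\end{rem}

\section{Polynomial Termination over the Reals vs.\ the Hyperarithmetical
Numbers}
\label{sect:hyp}

We now show that the upper bounds of Section~\ref{sect:upper} for $\RR$ are
attained.

\subsection{Motivation}

Constraints are non-strict inequalities, so they impose closed conditions
on the coefficients. By compactness, the non-emptiness of an effectively
closed subset of $\RR^k$ is an arithmetical statement. To go further we
need a condition that is not closed, and monotonicity provides one. For
$\delta = 1$ it demands nothing of two points of $[2,3)$, but it does
relate $2$ and $3$. We exploit this with the polynomial
\[
h(x) = \bigl(4x - \tfrac{23}{2}\bigr)^2 + \tfrac{11}{4},
\]
for which $h(2) = 15$ and $h(3) = 3$. A model in which $h$ interprets a
symbol cannot contain $3$. So it cannot contain any point that reaches $3$
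under iteration of $h$.

On the interval $I = [\frac{11}{4},3]$, the polynomial $h$ is a rescaled
Chebyshev polynomial. The function
$\tau(\alpha) = (23 + \cos \pi\alpha)/8$ is a strictly decreasing
bijection from $[0,1]$ to $I$, and for all real $\alpha$
\[
h(\tau(\alpha)) = \tfrac14 \cos^2 \pi\alpha + \tfrac{11}{4} = \tau(2\alpha).
\]
Moreover, $\tau(\alpha) = 3$ if and only if $\alpha$ is an even integer.
Hence $h(I) \subseteq I$, and the set
\[
J = \{ x \in I \mid h^j(x) \neq 3 \text{ for all $j \in \NN$} \}
\]
consists of the points $\tau(\alpha)$ for which $\alpha \in [0,1]$ is not a
dyadic rational. This set is a copy of $\NN^\NN$. A single constant with
value in $J$ can therefore play the role of the sequence $\beta$ in
\eqref{eq:sigma11}.

\subsection{Main Theorems}

\begin{lem}
\label{lem:baire}
From a $\Sigma^1_1$ set $X \subseteq \RR^k$ one can compute an effectively
closed set $Y \subseteq \RR^k \times I$ such that
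$X = \{ \theta \mid (\theta,c) \in Y \text{ for some $c \in J$} \}$.
\end{lem}
\begin{proof}
The binary expansion of a non-dyadic $\alpha \in [0,1]$ has infinitely many
zeros and infinitely many ones. So its digits can be written uniquely as
\[
0^{\beta(0)}\,1^{\beta(1)+1}\,0^{\beta(2)+1}\,1^{\beta(3)+1} \cdots
\]
with $\beta = \beta_\alpha \in \NN^\NN$, and every $\beta$ arises in this
way. A finite sequence $\sigma$ is a prefix of $\beta_\alpha$ if and only
if the expansion starts with a certain word. This word consists of the
blocks described by $\sigma$ and the first digit of the next block, and it
is empty if $\sigma$ is empty. For non-dyadic $\alpha$ this condition says
that $\alpha$ lies in an open subinterval of $[0,1]$ whose dyadic end
points are computable from $\sigma$. Let $O_\sigma$ be the image of that
interval under $\tau$. It is an open interval whose end points are
computable reals, uniformly in $\sigma$. With $W$ as in \eqref{eq:sigma11},
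the set
\[
Y = (\RR^k \times I) \setminus \bigcup_{(B,\sigma) \in W} B \times O_\sigma
\]
is therefore effectively closed. For non-dyadic $\alpha \in [0,1]$ we have
$(\theta,\tau(\alpha)) \in Y$ if and only if $\beta_\alpha$ witnesses
$\theta \in X$ in \eqref{eq:sigma11}.
\end{proof}

\begin{lem}
\label{lem:carrier}
Let $A = K \cap (C \cup J \cup [4,\infty))$ and $\delta = 1$. Then $A$
satisfies condition~(1) of Definition~\ref{def:spec}, and $q$ and $h$ are
well-defined and monotone on $A$.
\end{lem}
\begin{proof}
The first claim holds because $2 \in A \subseteq [2,\infty)$ and $A$
contains $K \cap [4,\infty)$. Both polynomials have rational coefficients.
We have $q(C) \subseteq C$, and $q(x) \geq \frac{69}{16} > 4$ for
$x \geq \frac{11}{4}$. Likewise $h(J) \subseteq J$, and $h(x) > 9$ for
$x \in C \cup [4,\infty)$, since $|4x - \frac{23}{2}| > 3$ there. So $q$
and $h$ are well-defined.

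Monotonicity of $q$ follows from \eqref{eq:qmon}. Let $x, y \in A$ with
$x - y \geq 1$. Then $x \geq 3$. As $C \cup J \subseteq [2,3)$, we even
have $x \geq 4$. Thus $x + y \geq 6$ and
\[
h(x) - h(y) = 4(x - y)\,(4(x + y) - 23) \geq 4. \qedhere
\]
\end{proof}

\begin{thm}
\label{thm:analytic}
From a $\Sigma^1_1$ set $X \subseteq \RR^k$ one can compute a terminating
one-rule TRS $\cR$ with the following properties.
\begin{enumerate}
\item
If $\cR \in \PT(K)$, then $X \cap K^k \neq \varnothing$.
\item
If $X \neq \varnothing$, then $\cR \in \PT(\RR)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $Y$ be as in Lemma~\ref{lem:baire}. The set
$Z = \{ (a,b,c) \in \RR^{2k+1} \mid (a - b,c) \in Y \}$ is effectively
closed. Let $\cS$ have unary symbols $\m{q}$ and $\m{h}$, constants
$\m{a}_1, \dots, \m{a}_k, \m{b}_1, \dots, \m{b}_k, \m{c}$, and the
constraints
\[
\m{q}(x) = q(x), \qquad \m{h}(x) = h(x), \qquad
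H_Z(\m{a}_1,\dots,\m{a}_k,\m{b}_1,\dots,\m{b}_k,\m{c},x_0,\dots,x_n)
\geq 0.
\]
We take $\cR = \cR_\cS$ and use Theorem~\ref{thm:rule}.

For (1), consider a model of $\cS$ over $K$. Let $a, b \in K^k$ and
$c \in K$ be the values of the constants. The carrier $A$ contains $C$, so
$(a - b,c) \in Y$ by Lemma~\ref{lem:closed}. In particular, $c \in I$. If
$3$ belonged to $A$, then $2 \in A$, $\delta \leq 1$ and monotonicity would
give $h(3) > h(2)$, which is false. So $3 \notin A$. Since all $h^j(c)$
belong to $A$, it follows that $c \in J$. Hence $a - b \in X \cap K^k$.

For (2), let $\theta \in X$ and choose $c \in J$ with $(\theta,c) \in Y$.
We take $A$ and $\delta$ from Lemma~\ref{lem:carrier} with $K = \RR$, and
we interpret $\m{q}$, $\m{h}$ and $\m{c}$ by $q$, $h$ and $c$. As before,
$\m{b}_i$ is interpreted by an integer $b_i \geq 4 + |\theta_i|$ and
$\m{a}_i$ by $b_i + \theta_i$. Since
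$A \subseteq C \cup [\frac{11}{4},\infty)$, the last constraint holds by
Lemma~\ref{lem:closed}. So we have a model of $\cS$ over $\RR$.
\end{proof}

Together with the upper bounds, this yields our three main results.

\begin{thm}
\label{thm:complete}
Membership in $\PT(\RR)$ is $\Sigma^1_1$-complete with respect to many-one
reductions, even for terminating one-rule TRSs.
\end{thm}
\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. Let $E \subseteq \NN$ be
$\Sigma^1_1$. The set $X_e = \{ \theta \in \RR \mid e \in E \}$ is
$\Sigma^1_1$, uniformly in $e$. By Theorem~\ref{thm:analytic}, the TRS
computed from $X_e$ belongs to $\PT(\RR)$ if and only if $e \in E$.
\end{proof}

\begin{thm}
\label{thm:required}
A real number is required by some TRS if and only if it is
hyperarithmetical. In that case it is required by a one-rule TRS.
\end{thm}
\begin{proof}
One direction is Lemma~\ref{lem:required}. If $\theta$ is
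hyperarithmetical, apply Theorem~\ref{thm:analytic} to the $\Sigma^1_1$ set
$\{\theta\}$.
\end{proof}

\begin{thm}
\label{thm:full}
We have $\PT(K) = \PT(\RR)$ if and only if, for all $k$, every non-empty
$\Sigma^1_1$ subset of $\RR^k$ has a point in $K^k$. Moreover,
\[
\PT(\QQ) \subsetneq \PT(\Ralg) \subsetneq \PT(\Rrec) \subsetneq
\PT(\Rhyp) \subsetneq \PT(\RO) = \PT(\RR),
\]
and each strict inclusion is witnessed by a one-rule TRS.
\end{thm}
\begin{proof}
The condition on $K$ is necessary by Theorem~\ref{thm:analytic}. It is
sufficient by Lemma~\ref{lem:solutions}, because the sets $S_d$ are
$\Sigma^1_1$. The first strict inclusion, which is due to Lucas~\cite{L06},
and the second follow from Corollary~\ref{cor:pi}. The third is
Corollary~\ref{cor:rec}. The equality follows from
Theorem~\ref{thm:kleene}(3). For the fourth strict inclusion, apply
Theorem~\ref{thm:analytic} to the set of Theorem~\ref{thm:kleene}(2).
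\end{proof}

\begin{rem}
The separations and hardness results are insensitive to two changes of the
setting. First, the proof of Lemma~\ref{lem:rigid} changes coordinates only
by numbers in the field generated by the coefficients, and the point of $X$
is read off from the constants. So nothing changes if only the coefficients
have to lie in $K$, while the carrier and $\delta$ may be real. Second, all
our TRSs have one rule. For such systems, removing rules incrementally, as
in \cite[Section~6]{NM14}, is no stronger than a direct proof.
\end{rem}

\section{Concluding Remarks}
\label{sect:conclusion}

We have determined which real numbers polynomial interpretations need when
the carrier may be chosen freely. Algebraic numbers suffice as long as the
carrier is a finite union of intervals. One additional convergent sequence
makes transcendental and even non-computable coefficients necessary. For
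arbitrary carriers, the numbers that a TRS can require are exactly the
hyperarithmetical ones, and the existence of an interpretation is
$\Sigma^1_1$-complete. In particular, $\PT(\RR)$ cannot be captured by
finite certificates whose validity is decidable, or even arithmetical.
Every implementation of Lucas's definition that checks finite certificates
therefore misses some polynomially terminating TRSs.

Three questions remain open. The polynomial $h$ is not weakly monotone, and
Section~\ref{sect:hyp} depends on this. If weak monotonicity is demanded in
addition, Theorem~\ref{thm:closed} remains valid by Remark~\ref{rem:tame},
but we do not know the exact complexity of the problem over $\RR$. Next,
our carriers have accumulation points, and we do not know whether a TRS
that has an interpretation on a carrier without accumulation points can
require a transcendental number. Finally, our rules are large because they
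come from Theorem~\ref{thm:dprm}. It would be interesting to find a small
TRS that requires a transcendental number.

\end{document}
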